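# The Sample Complexity of Strategy-Complete State Abstraction Is a Staircase at Fixed Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator queries are needed to learn a $K$-cell state abstraction that preserves best responses against a pool of opponents in an $N$-state Markov game. Fix the discount $\gamma$, an action count $A\ge K\ge3$, and a bound $m\ge4$ on the pool size. Write $H_k=1+\gamma+\dots+\gamma^{k-1}$. For $H_k\le\alpha<H_{k+1}$, approximating the optimal worst-state best-response loss within a factor $\alpha$, up to a sufficiently small fixed additive error, takes $\Theta(N^{1+1/k})$ queries when computation is unrestricted. The lower bound holds for adaptive learners that are given all rewards and all optimal action values. We also prove two quadratic lower bounds that persist for every constant factor. One applies when the abstraction must also support an equilibrium of a general-sum game, even if a lossless two-cell abstraction exists. The other applies when the effective horizon exceeds a sufficiently large multiple of $\log N$.

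## 1 Introduction

A state abstraction is *strategy-complete* for an opponent if some best response to that opponent is constant on its cells. Anonymous (2027) turns this property into an objective: given a pool of opponents, choose a $K$-cell partition that minimizes the worst-state loss of the restricted responses. That work shows that preserving decisions can take exponentially fewer cells than reconstructing values.

Its analysis leaves the statistical cost of this objective open. With other parameters fixed, its Appendix G proves that $O(N^2)$ samples suffice and that $\Omega(N)$ are necessary. A nearly linear answer is plausible, because each best response can be learned with $O(N\log N)$ samples. We show that the quadratic bound cannot be improved, and we determine exactly how much approximation must be accepted for each smaller exponent.

**A Motivating Example of Overfitting.** Suppose that a state incurs a unit loss and then moves to a uniformly random member of a set of $N$ successors. The abstraction determines which successors incur a second unit loss. After $o(N)$ samples, an abstraction that protects only the observed successors has empirical worst-state loss $1$. Its true loss is nearly $1+\gamma$. Each further poorly sampled transition can conceal another term of the geometric series. The example defeats only a naive learner, but we show that the same thresholds bind every learner.

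**Main Contributions.** Let $H=(1-\gamma)^{-1}$.

1. **A Lower Bound at Every Threshold.** For fixed $\gamma$ and small additive error, every factor below $H_{k+1}$ requires $\Omega(N^{1+1/k})$ queries. Three cells, three actions and four opponents suffice (Theorem 4.1).
2. **A Matching Learner.** For fixed discount, action count, pool size and additive error, $O(N^{1+1/k})$ queries achieve the factor $H_k$ and certify it. The learner uses exhaustive search (Theorem 5.1).
3. **Two Quadratic Regimes.** No constant factor gives subquadratic sample complexity for the joint deployment objective in general-sum games (Theorem 6.1). The same holds for the response objective when $H\ge C_\alpha\log N$ (Theorem 6.2).

## 2 Related Work

**Abstraction under a State Budget.** Strategy completeness appears as an assumption on policy classes in Zhang et al. (2023). Our objectives come from Anonymous (2027), whose bounds are the closest earlier results we know. For known models with binary actions, that work also obtains a factor $H$ by minimizing one-step Bellman deficits. Worst-state loss under a cell budget is studied for single MDPs by Ferrer-Mestres et al. (2020) and Yang et al. (2026).

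**Linear and Quadratic Sample Complexity.** A generative model permits nearly linear dependence on $N$ in MDPs (Kearns & Singh, 1999; Azar et al., 2013) and constrained MDPs (Vaswani et al., 2022). Quadratic lower bounds are known for reward-free exploration (Jin et al., 2020) and for model-based evaluation of all policies (Yin & Wang, 2021). Those problems demand accuracy for every reward or every policy. Our learner knows the rewards and returns a single partition.

**Techniques.** Our estimator is the random-trajectory estimator of Kearns et al. (1999). Jia et al. (2023) also combine importance sampling with a decomposition of trajectories at distinguished states. Our use of $k$ scales is analogous to the distance oracles of Thorup & Zwick (2005), which trade size $N^{1+1/k}$ against stretch. The lower bound uses sparse codes (Gallager, 1963). The idea that such codes give small formulas whose solutions look random to few queries appears in Ben-Sasson et al. (2005). The new ingredients are a hierarchy of planted codewords that is equally expensive to search at every level, and a matching inequality that holds uniformly over policies.

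## 3 Learning an Abstraction from Samples

Consider a Markov game with state set $\mathcal S$, $|\mathcal S|=N\ge2$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. A focal player with $A$ actions faces a known pool $\mathcal Q$ of at most $m$ stationary opponents. Each $q\in\mathcal Q$ induces an MDP, called a *task*. We write $W^q$ for its optimal value, $Q^q$ for its optimal action values, and $V^{\sigma,q}$ for the value of a policy $\sigma$.

**Definition 3.1 (Objectives; Anonymous, 2027).** A stationary, possibly mixed, policy is *$\phi$-abstract* if it is constant on the cells of $\phi:\mathcal S\to[K]$. Put
$$
S_{\mathcal Q}(\phi)=\max_{q\in\mathcal Q}\ \min_{\sigma\ \phi\text{-abstract}}\|W^q-V^{\sigma,q}\|_\infty,\qquad D_K=\min_\phi S_{\mathcal Q}(\phi).
$$
The Nash gap of a profile is the largest gain from a unilateral deviation, over all players and initial states. Let $E_\phi$ be the least Nash gap of a $\phi$-abstract profile, and let $J_K=\min_\phi\max\{E_\phi,S_{\mathcal Q}(\phi)\}$.

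The minima exist by compactness. The response policy used in a task is called its *head*.

A *query* specifies a state and a joint action. It returns the rewards and an independent sample of the next state. Queries may be adaptive, and we count their worst-case number.

**Definition 3.2 (Learning and Certification).** An *$(\alpha,\varepsilon)$-learner* outputs $\phi:\mathcal S\to[K]$ with $S_{\mathcal Q}(\phi)\le\alpha D_K+\varepsilon$. An *$(\alpha,\varepsilon)$-certifier* outputs numbers with $L\le D_K\le U\le\alpha L+\varepsilon$. Each must succeed with probability at least $2/3$ on every instance.

**Theorem 3.3 (The Staircase).** *Fix $\gamma\in(0,1)$, $A\ge K\ge3$, $m\ge4$, $k\ge1$ and $H_k\le\alpha<H_{k+1}$. There is $\varepsilon_0=\varepsilon_0(\gamma,\alpha)>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, both $(\alpha,\varepsilon)$-learning and $(\alpha,\varepsilon)$-certification have query complexity $\Theta(N^{1+1/k})$.*

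This follows from Theorems 4.1 and 5.1. Table 1 illustrates it, with the last column supplied by Proposition 5.2.

*Table 1: Query complexity at $\gamma=0.9$.*

| Factor $\alpha$ | $[1,1.9)$ | $[1.9,2.71)$ | $[2.71,3.439)$ | $\cdots$ | $[10,\infty)$ |
|---|---|---|---|---|---|
| Queries | $\Theta(N^2)$ | $\Theta(N^{3/2})$ | $\Theta(N^{4/3})$ | $\cdots$ | $O(N\log N)$ |

## 4 Lower Bounds from Planted Codewords

**Theorem 4.1 (Lower Bound).** *Fix $\gamma\in(0,1)$, $k\ge1$ and $1\le\alpha<H_{k+1}$. There are $\varepsilon_0,c_0>0$ such that, for any fixed $A\ge K\ge3$ and all large $N$, every $(\alpha,\varepsilon_0)$-learner or certifier needs at least $c_0N^{1+1/k}$ queries. This holds on a family of two-player constant-sum games with four constant opponents, in which all games have the same rewards and the same $Q^q$.*

**Proof Sketch.** Take an $n$-ary tree of height $k$. A node of height $j$ owns $\Theta(n^j)$ states, which share an unknown transition into the states of its parent. Thus $N=\Theta(n^k)$.

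Three opponents force the partition to select a path from a leaf to the root. Along this path, the states incur a loss $\lambda$ against the fourth opponent, except for a small set at each internal node that spells a codeword. On one planted path the transitions land inside codewords, so the loss can be held to $\lambda$. On any path disjoint from it below the root, the loss is nearly $H_{k+1}\lambda$.

Distinguishing a planted transition at height $j$ takes $\Omega(n^{j+1})$ samples, and there are $n^{k-j}$ candidates. Searching any level therefore costs $\Omega(n^{k+1})$. Appendices A and B give the proof.

## 5 A Matching Learner via Multiscale Analysis

The *deficit* of an action is $g_q(s,a)=W^q(s)-Q^q(s,a)\in[0,H]$. Telescoping the Bellman equation gives
$$
W^q(s)-V^{\sigma,q}(s)=\mathbb E_s^{\sigma,q}\sum_{t\ge0}\gamma^tg_q(s_t,a_t).\tag{1}
$$
Response loss is therefore an accumulated nonnegative cost.

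**Algorithm 1: Abstraction from Random Trajectories**

1. **Discretization.** Set $\eta=\varepsilon/(7H)$ and $T=\lceil H\ln(H^2/\eta)\rceil$. Let $\Gamma$ be the set of action distributions with denominator $\lceil AH^2/\eta\rceil$.
2. **Deficits.** Compute estimates $\hat g_q\in[0,H]$ with uniform accuracy $\eta/H$ (Lemma C.1).
3. **Sampling.** For each task and initial state, draw $M=O(N^{1/k})$ fresh trajectories of length $T$ with uniformly random focal actions. Appendix C specifies $M$.
4. **Evaluation.** Let $\hat Y_q^\sigma(s)$ be the average, over the task-$q$ trajectories from $s$, of
$$\sum_{t<T}\gamma^t\,\hat g_q(s_t,a_t)\prod_{i\le t}\bigl(A\,\sigma(a_i\mid s_i)\bigr).$$
5. **Output.** Minimize $\max_q\|\hat Y_q^{\sigma_q}\|_\infty$ over $K$-cell partitions and their $\Gamma$-valued abstract heads. Let $\hat F$ be the minimum. Return a minimizing partition $\hat\phi$, $L=\max\{0,\hat F-4\eta\}$ and $U=H_k\hat F+3\eta$.

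**Theorem 5.1 (Upper Bound).** *Fix $\gamma,A,m,k$ and $\varepsilon\in(0,1]$. For every $K$, Algorithm 1 uses $O(N^{1+1/k})$ queries, and with probability at least $2/3$,*
$$L\le D_K\le S_{\mathcal Q}(\hat\phi)\le U\le H_kL+\varepsilon.$$
*The implied constant does not depend on $K$.*

**Proof Overview.** Fix an initial state and put $n=\lceil N^{1/k}\rceil$. Let $B_j$ contain the $n^j$ states most often visited from it under random actions. Cutting a trajectory at its first exits from $B_1\subseteq\dots\subseteq B_k=\mathcal S$ produces at most $k$ phases.

The cost of phase $j$ depends on the policy at only $n^j$ states. Its starting point has probability $O(n^{-(j-1)})$ of being any given state. Hence $\Theta(n)$ trajectories per state act like $\Omega(n^j)$ samples for this phase, which is enough for uniform convergence. Up to a small error, each phase costs at most the empirical worst-state loss, and the discount factors at the starts of the phases sum to at most $H_k$. Appendix C gives the proof.

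At the limit $H_k\to H$, the one-step proxy of Anonymous (2027) suffices.

**Proposition 5.2 (The Last Step).** *For fixed $\gamma,A,m,\varepsilon$ and every $K$, $O(N\log N)$ queries suffice for $(H,\varepsilon)$-learning and certification.*

## 6 Extensions: Deployment and Long Horizons

### 6.1 The Joint Objective

If $D_K=0$, Proposition 5.2 learns a nearly lossless abstraction from nearly linear data. The deployment term in $J_K$ removes this possibility.

**Theorem 6.1 (Quadratic Cost of Deployment).** *There is an absolute $c_0>0$ such that the following holds for every $\gamma\in(0,1)$ and all large $N$. Consider two-player general-sum games with two actions per player, known rewards, one benchmark opponent and $J_2=0$. Finding a two-cell partition with $E_\phi\le\gamma/10$, with probability at least $2/3$, requires at least $c_0N^2$ queries.*

Since the optimum is zero, no multiplicative factor helps. The $O(N^2)$ bound for $J_K$ in Anonymous (2027, Appendix G) is therefore optimal in $N$.

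### 6.2 Horizons of Logarithmic Length

**Theorem 6.2 (Quadratic Cost at Long Horizons).** *Fix $\alpha\ge1$, $A\ge K\ge3$ and $m\ge4$. There are $c_\alpha,C_\alpha>0$ such that, for all large $N$ and every discount with $H\ge C_\alpha\log N$, every $(\alpha,1)$-learner needs at least $c_\alpha N^2$ queries.*

Take $\alpha=k\ge2$ and $N=\lfloor e^{H/C_k}\rfloor$. Since $H_k\le k$, any bound $C(H)N^{1+1/k}$ for $(H_k,1)$-learning that is valid for all $N$ must have $C(H)\ge e^{\Omega_k(H)}$. The constant in Theorem 5.1 thus cannot be made polynomial in $H$ for $k\ge2$. Appendix D proves both theorems.

## 7 Discussion and Limitations

Our results reverse the comparison between decisions and values when the resource is data. The value-reconstruction error of a partition is $\max_q\min_v\|W^q-v\circ\phi\|_\infty$. It is $1$-Lipschitz in the values $W^q$, so Lemma C.1 learns an additively near-optimal partition for it with $O(N\log N)$ queries. The corresponding guarantee for decisions takes $\Theta(N^2)$ queries.

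The bounds are tight in $N$, and we do not determine the optimal dependence on the other parameters. Algorithm 1 is not computationally efficient. The lower bound for $D_K$ does not cover two cells, binary actions, or learners allowed more than $K$ cells.

## 8 Conclusion

At fixed discount, with $A\ge K\ge3$ and at least four opponents, the sample exponent of strategy-complete abstraction changes exactly at the partial sums of the discount series. Quadratic data are necessary below the factor $1+\gamma$. Nearly linear data suffice for arbitrarily small fixed additive error precisely when the factor is at least $H$.

## A A Planted Search Problem

### A.1 Sparse Codes

Fix an integer $b\ge4$. Put $\Sigma=\mathbb F_2^b$ and $\delta=(9e^2(3b)^3)^{-1}$.

**Lemma A.1.** *For every $d\ge1$ and $\ell=bd$ there is a map from seeds in $\Sigma^d$ to codewords in $\Sigma^\ell$ with the following properties.*

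1. *Each codeword symbol is the sum of three seed symbols, with repetition allowed.*
2. *For a uniform seed, any set of at most $\delta\ell$ codeword symbols is independent and uniform.*
3. *Call a word* far *if it agrees with every codeword in fewer than $3\ell/b$ positions. A uniform word is far with probability at least $1-2^{-\ell}$.*

*Proof.* Choose $h_1,\dots,h_\ell\in\mathbb F_2^d$ independently, each as a sum of three independent uniform basis vectors. A given set of $w$ of them sums to zero only if its $3w$ draws can be matched into equal pairs. This has probability at most $(3w/d)^{3w/2}$. The probability of a linear dependence among at most $\delta\ell$ of the vectors is therefore at most
$$
\sum_{1\le w\le\delta\ell}\Bigl(\frac{e\ell}{w}\Bigr)^w\Bigl(\frac{3bw}{\ell}\Bigr)^{3w/2}
\le\sum_{w\ge1}\bigl(e(3b)^{3/2}\sqrt\delta\bigr)^w=\frac12 .
$$
Fix a choice without such a dependence, and map a seed $z$ to $(\sum_jh_{ij}z_j)_{i\le\ell}$. Its projection onto any set of at most $\delta\ell$ positions is linear and surjective. This proves the first two properties.

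There are $2^\ell$ seeds and at most $2^\ell$ sets of $3d=3\ell/b$ positions. A uniform word agrees with a given codeword on a given such set with probability $2^{-3\ell}$. A union bound proves the third property. ∎

### A.2 The Tree of Hidden Words

Take the complete $n$-ary tree of height $k$, with $n\ge2$ and leaves at height $0$. The *path* of a leaf consists of the leaf and its ancestors other than the root. Its *branch* is the child of the root on this path.

Put $\ell_j=bn^j$ and fix a code of each length $\ell_j$ from Lemma A.1. Each leaf owns one *port*. A node $w$ of height $j\ge1$ owns the ports $(w,i,\xi)$ with $i\in[\ell_j]$ and $\xi\in\Sigma$. There are $(1+kb2^b)n^k$ ports in total.

Each nonroot node $v$, with parent $w$ of height $j$, hides a word $x^v\in\Sigma^{\ell_j}$. Let $P_v$ be the uniform distribution on the ports $(w,i,x_i^v)$, $i\in[\ell_j]$. A *probe* of $v$ returns a sample from $P_v$.

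The words are drawn independently under one of the following laws.

- Under $\mathbb P_0$, every word is uniform.
- Under $\mathbb P_u$, for a leaf $u$, the words on the path of $u$ are codewords with uniform seeds. All other words are uniform.

Under each law, let $\mathcal F$ be the event that all the uniformly drawn words are far. Its complement has probability at most $2n^k2^{-bn}=o(1)$.

**Lemma A.2 (Indistinguishability).** *Suppose an adaptive randomized algorithm makes at most $\delta bn^{k+1}/10$ probes. The total variation distance between its output distributions under $\mathbb P_u$ and $\mathbb P_0$, averaged over leaves $u$, is at most $1/10$. In particular, for uniform $u$, it outputs the branch of $u$ under $\mathbb P_u$ with probability at most $1/n+1/10$.*

*Proof.* By convexity we may fix the algorithm's internal randomness. Call a node with parent of height $j$ *saturated* in a transcript if it is probed more than $\delta\ell_j$ times.

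The probability of a transcript consistent with the algorithm is a product. It has one factor $1/\ell_j$ for each sampled position. For each node, it also has the probability that the hidden word takes the reported symbols at the sampled positions. If the path of $u$ contains no saturated node, Lemma A.1(2) shows that this product is the same under $\mathbb P_u$ and $\mathbb P_0$. The total variation distance is thus at most the $\mathbb P_0$-probability that the path of $u$ contains a saturated node.

A saturated node with parent of height $j$ receives more than $\delta bn^j$ probes and lies on $n^{j-1}$ paths. In every transcript, at most $n^k/10$ paths therefore contain a saturated node. Averaging over $u$ proves the first claim. Under $\mathbb P_0$, the output equals the branch of an independent uniform leaf with probability at most $1/n$, which gives the second. ∎

### A.3 Valid Patterns

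Choose a nonempty set of leaves, and call these leaves and all their ancestors *selected*. Choose also a codeword $y^w$ for each internal node $w$. Let $O$ consist of the ports of the selected leaves, together with the ports $(w,i,\xi)$ for which $w$ is selected and $\xi\ne y_i^w$. A set $O$ obtained in this way is a *valid pattern*. It determines its selected nodes.

**Lemma A.3.**

1. *Under $\mathbb P_u$, some valid pattern $O$ selects only the leaf $u$ and has $P_v(O)=0$ for every $v$ on the path of $u$.*
2. *If $O$ is valid, $v$ is a selected nonroot node and $x^v$ is far, then $P_v(O)\ge1-3/b$.*
3. *There is a CNF formula $\Psi$ of size $O_{b,k}(n^k)$, independent of the hidden words, whose variables include the ports. The sets of true ports in its satisfying assignments are exactly the valid patterns. Each clause contains two or three distinct variables, and each variable occurs in at most three clauses.*

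*Proof.* For (1), give the parent of each $v$ on the path the codeword $x^v$. For (2), the parent $w$ is selected, so $P_v(O)$ is the fraction of positions at which $x^v$ and $y^w$ differ.

For (3), take the leaf selection bits and the seeds as inputs to a Boolean circuit of fan-in two. The selection bits of all nodes need $O(n^k)$ gates. By Lemma A.1(1), the membership of each port needs $O(b)$ further gates. Introduce a variable for each input and gate, express each gate by clauses of length at most three, and require the root to be selected. Repeat the literal in every unit clause.

Finally, as in Tovey (1984), replace each variable with several occurrences by one copy per occurrence, and link the copies by a cycle of implications. Designate one copy of each port variable as the port. ∎

## B Proof of Theorem 4.1

### B.1 Game Construction

Fix $\lambda\in(0,1]$. The states are the variables and clauses of $\Psi$, anchors $o_1,\dots,o_K$, and a sink. The focal player has actions $[A]$. The other player has actions $\{0,1,2,3\}$, and the pool consists of its four constant policies.

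At a variable, focal action $1$ means *true* and every other action means *false*. At a clause, each action *names* a variable of that clause, and each of these variables is named by some action in $\{1,2,3\}$. The variable–clause incidence graph is bipartite with maximum degree at most three. By König's theorem it has a proper edge coloring with colors $1,2,3$.

We specify a cost $c$ and give the players rewards $1-c$ and $c$. Every action has cost zero and leads to the sink, with the following exceptions.

- **Anchors.** In every task, $o_a$ is absorbing, and actions other than $a$ cost $1$.
- **Tasks $q=1,2,3$.** Let a variable $z$ and a clause $\psi$ be joined by an edge of color $q$. At $\psi$, the actions naming $z$ cost $\lambda$ and lead to $z$. At $z$, the actions falsifying its literal in $\psi$ cost $\lambda$ and lead to $\psi$.
- **Task $0$.** At a port owned by $v$, action $1$ costs $\lambda$. It leads to a sample from $P_v$, or to the sink if $v$ is the root.

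In every task, each state has an action of cost zero. Hence $W^q\equiv H$ and $Q^q=H-c$, whatever the hidden words are, and response loss equals expected discounted cost. Each query can be simulated with at most one probe.

### B.2 Partitions and Assignments

**Lemma B.1 (Planted Solution).** *Under $\mathbb P_u$, $D_K\le\lambda$.*

*Proof.* Extend the pattern of Lemma A.3(1) to a satisfying assignment. Give label $a$ to $o_a$, label $1$ to true variables and the sink, and label $2$ to false variables. Give each clause a label in $\{1,2,3\}$ that names a variable whose literal is true. Let every head play the label of the current state.

The anchors incur no cost. In tasks $1,2,3$, no edge has a costly action played at both ends. In task $0$, a costly action leads to a false port or the sink. Every trajectory therefore incurs at most one cost $\lambda$. ∎

**Lemma B.2 (Decoding).** *Suppose $S_{\mathcal Q}(\phi)\le\theta H$ with $\theta<1/2$, and take optimal $\phi$-abstract heads. The anchors have distinct labels, so we may rename labels to make $\phi(o_a)=a$. Every head then plays $\phi(s)$ at each state $s$ with probability at least $1-\theta$. Declare a variable true when its label is $1$. If this assignment violates $\Psi$, then*
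$$S_{\mathcal Q}(\phi)\ge\lambda\sum_{t\ge0}\gamma^t(1-\theta)^{t+1}.\tag{2}$$

*Proof.* The loss at $o_a$ in task $q$ is $H(1-\sigma_q(a\mid o_a))$. Hence $\sigma_q(a\mid o_a)\ge1-\theta>1/2$. Two anchors cannot share a cell, so each of the $K$ cells contains exactly one. This proves the claim about the heads.

Let $\psi$ be a violated clause, let $z$ be the variable named by $\phi(\psi)$, and let $q$ be the color of their edge. In task $q$, playing the labels alternates between $\psi$ and $z$ at cost $\lambda$ per step. The first $t+1$ actions all equal the labels with probability at least $(1-\theta)^{t+1}$. This gives (2). ∎

### B.3 Completion of the Proof

Put $\alpha'=(\alpha+H_{k+1})/2$. Choose $\lambda\in(0,1/2)$ small and $b\ge4$ large so that
$$H_{k+1}(1-\lambda)^{k+1}(1-3/b)^k>\alpha',\tag{3}$$
and set $\varepsilon_0=(\alpha'-\alpha)\lambda$.

*Step 1: Structure of a good partition.* Suppose $S_{\mathcal Q}(\phi)\le\alpha'\lambda$. Since $\alpha'<H$, Lemma B.2 applies with $\theta=\lambda$. By (2) and (3), the decoded assignment satisfies $\Psi$. It therefore gives a valid pattern $O$.

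Suppose some selected leaf has only far words on its path, and start at its port in task $0$. For $0\le t\le k$, consider the event that at time $t$ the process is at a port in $O$ owned by the leaf's height-$t$ ancestor and plays action $1$. By Lemmas A.3(2) and B.2, this event has probability at least $(1-\lambda)^{t+1}(1-3/b)^t$. By (3), the loss then exceeds $\alpha'\lambda$, a contradiction. So every selected leaf has a word on its path that is not far.

On the event $\mathcal F$ this has two consequences. Under $\mathbb P_0$, no such partition exists, so $D_K>\alpha'\lambda$. Under $\mathbb P_u$, the path of every selected leaf meets the path of $u$, so the two leaves have the same branch.

*Step 2: Learners.* Under $\mathbb P_u$, Lemma B.1 shows that an $(\alpha,\varepsilon_0)$-learner returns a partition of loss at most $\alpha'\lambda$ with probability at least $2/3$. Decoding needs no queries, and it reveals the branch of $u$ with probability at least $2/3-o(1)$. For large $n$, Lemma A.2 shows that the learner needs more than $\delta bn^{k+1}/10$ queries.

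*Step 3: Certifiers.* The event $U\le\alpha'\lambda$ has probability at least $2/3$ under every $\mathbb P_u$. It has probability at most $1/3+o(1)$ under $\mathbb P_0$. Lemma A.2 gives the same bound.

*Step 4: State count.* For large $n$ the game has at most $C_{b,k}n^k$ states. Take $n=\lfloor(N/C_{b,k})^{1/k}\rfloor$ and pad the game with copies of the sink. Then $n^{k+1}=\Omega(N^{1+1/k})$. ∎

## C Proofs of the Upper Bounds

### C.1 Estimating Deficits

We use the phased value iteration of Kearns & Singh (1999).

**Lemma C.1.** *Fix $\gamma,A,m$ and $\zeta>0$. With $O(N\log N)$ queries and success probability at least $9/10$, one can estimate all $W^q$ and $g_q$ within $\zeta$ in supremum norm, using estimates in $[0,H]$.*

*Proof.* Choose $R\ge1$ with $\gamma^RH\le\zeta/4$. In each task, run $R$ rounds of action-value iteration from zero, replacing every Bellman expectation by an average of fresh samples. All targets and iterates lie in $[0,H]$.

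By Hoeffding's inequality and a union bound, $O(\log N)$ samples per average make all $mNAR$ errors at most $\zeta/(4H)$, with probability at least $9/10$. Contraction then gives $\|\hat Q^q-Q^q\|_\infty\le\zeta/2$. Take $\hat W^q=\max_a\hat Q^q(\cdot,a)$ and $\hat g_q=\hat W^q-\hat Q^q$. ∎

*Proof of Proposition 5.2.* For a partition with heads $\sigma_q$, put $\beta=\max_{q,s}\sum_a\sigma_q(a\mid s)g_q(s,a)$. By (1), the worst loss of these heads lies in $[\beta,H\beta]$.

Estimate the deficits within $\zeta=\varepsilon/(2H)$, and minimize the estimated $\beta$ over partitions and heads. The minimum $\hat\beta$ is at most $D_K+\zeta$, and its minimizer has loss at most $H(\hat\beta+\zeta)$. Return this minimizer with $L=\max\{0,\hat\beta-\zeta\}$ and $U=H(\hat\beta+\zeta)$. Then $L\le D_K\le U\le HL+\varepsilon$. ∎

### C.2 A Uniform Inequality for Worst-State Cost

Fix an MDP with $N$ states and $A$ actions, a cost $c(s,a)\in[0,H]$, an integer $T\ge1$, and a finite set $\Gamma$ of action distributions. Draw $M$ independent trajectories of length $T$ from each state, using uniform actions.

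For a policy $\sigma$ and a set $B\subseteq\mathcal S$, define the trajectory statistic
$$
X_B^\sigma=\sum_{t<T}\gamma^t\,\mathbf 1\{s_0,\dots,s_t\in B\}\,c(s_t,a_t)\prod_{i\le t}\bigl(A\,\sigma(a_i\mid s_i)\bigr).
$$
It lies in $[0,G]$, where $G=A^TH^2$, and it depends on $\sigma$ only through its restriction to $B$. Let $Y_B^\sigma(x)$ and $\hat Y_B^\sigma(x)$ be its expectation and its sample mean from $x$. By a change of measure, $Y_B^\sigma(x)$ is the expected discounted cost under $\sigma$ before time $T$ and before the first exit from $B$. We omit the subscript when $B=\mathcal S$. Since all terms are nonnegative, $\hat Y_B^\sigma\le\hat Y^\sigma$.

**Lemma C.2 (Multiscale Inequality).** *Let $\eta,\rho\in(0,1)$, $n=\lceil N^{1/k}\rceil$ and $\Lambda=\ln|\Gamma|+k+\ln(k/\rho)$. Suppose*
$$M\ge(2kTA^TG/\eta)^2\,\Lambda\,n.\tag{4}$$
*With probability at least $1-\rho$, every $\sigma:\mathcal S\to\Gamma$ satisfies*
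$$\|Y^\sigma\|_\infty\le H_k\|\hat Y^\sigma\|_\infty+\eta.\tag{5}$$
*Moreover, any one fixed $\sigma$ satisfies $\|\hat Y^\sigma\|_\infty\le\|Y^\sigma\|_\infty+\eta$ with probability at least $1-\rho$.*

*Proof.* *Step 1: Nested sets.* Fix an initial state $s$. Let $\nu(x)$ be the expected number of visits to $x$ before time $T$, starting from $s$ under uniform actions. Thus $\sum_x\nu(x)=T$.

Order the states by decreasing $\nu$. Put $B_0=\emptyset$, and for $1\le j\le k$ let $B_j$ contain the first $\min\{N,n^j\}$ states. Write $I_j=B_j\setminus B_{j-1}$. These sets depend on neither the policy nor the trajectories. We have $B_k=\mathcal S$ and $\nu(x)\le T/n^{j-1}$ on $I_j$. Consequently
$$\sum_{x\in I_j}\nu(x)^2\le T^2/n^{j-1}.\tag{6}$$

*Step 2: Concentration at each scale.* Put $\zeta=\eta/(2kA^T)$ and
$$Z_{s,j}^\sigma=\sum_{x\in I_j}\nu(x)\,\bigl|Y_{B_j}^\sigma(x)-\hat Y_{B_j}^\sigma(x)\bigr|.$$
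By (4), $\mathbb EZ_{s,j}^\sigma\le TG/\sqrt M\le\zeta$. Changing one trajectory from $x\in I_j$ changes $Z_{s,j}^\sigma$ by at most $\nu(x)G/M$, and the other trajectories do not affect it. McDiarmid's inequality and (6) give
$$
\Pr(Z_{s,j}^\sigma>2\zeta)\le\exp\Bigl(-\frac{2\zeta^2Mn^{j-1}}{T^2G^2}\Bigr)\le e^{-2\Lambda n^j}.
$$
There are at most $|\Gamma|^{n^j}$ restrictions of $\sigma$ to $B_j$. A union bound over these restrictions, over $j$ and over $s$ gives failure probability at most
$$Nk\,e^{-n(k+\ln(k/\rho))}\le\rho,$$
because $N\le n^k\le e^{kn}$. Assume from now on that every $Z_{s,j}^\sigma$ is at most $2\zeta$.

*Step 3: Decomposition into phases.* Run any $\sigma:\mathcal S\to\Gamma$ from $s$. Let $\tau_j$ be the first time outside $B_j$, so that $0=\tau_0\le\tau_1\le\dots\le\tau_k=\infty$. The phase $[\tau_{j-1},\tau_j)$ is nonempty exactly when $\tau_{j-1}$ is finite and $s_{\tau_{j-1}}\in I_j$. For $x\in I_j$, put
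$$\mu_j(x)=\mathbb E_s^\sigma\bigl[\gamma^{\tau_{j-1}}\mathbf 1\{\tau_{j-1}<T,\ s_{\tau_{j-1}}=x\}\bigr].$$
The Markov property and $c\ge0$ imply
$$Y^\sigma(s)\le\sum_{j=1}^k\sum_{x\in I_j}\mu_j(x)\,Y_{B_j}^\sigma(x).$$

The nonempty phases start at distinct nonnegative integer times, and there are at most $k$ of them. Hence $\sum_j\sum_{x\in I_j}\mu_j(x)\le H_k$. Also, any history of length at most $T$ is at most $A^T$ times as likely under $\sigma$ as under uniform actions, so $\mu_j(x)\le A^T\nu(x)$. Using $\hat Y_{B_j}^\sigma\le\hat Y^\sigma$, we obtain
$$Y^\sigma(s)\le H_k\|\hat Y^\sigma\|_\infty+A^T\sum_{j=1}^kZ_{s,j}^\sigma\le H_k\|\hat Y^\sigma\|_\infty+\eta.$$
This proves (5).

*Step 4: A fixed policy.* By Hoeffding's inequality and a union bound over states, the last assertion fails with probability at most $Ne^{-2M\eta^2/G^2}\le Ne^{-\Lambda n}\le\rho$. ∎

### C.3 Proof of Theorem 5.1

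Let $M$ be the least integer satisfying (4) with $\rho=1/(10m)$. Algorithm 1 makes $mNTM+O(N\log N)=O(N^{1+1/k})$ queries.

*Step 1: A comparator on the grid.* Take an optimal partition with optimal heads. Round each cell's action distributions to $\Gamma$, changing each by at most $\eta/H^2$ in total variation. Bellman targets lie in $[0,H]$, so one backup changes by at most $\eta/H$ and values change by at most $\eta$. The resulting comparator has loss at most $D_K+\eta$ and does not depend on the data.

*Step 2: The surrogate cost.* Condition on deficit estimates that are accurate within $\eta/H$, and use $c=\hat g_q$ in task $q$. Equation (1) and $\gamma^TH^2\le\eta$ give, for every $\sigma$,
$$\|Y_q^\sigma-(W^q-V^{\sigma,q})\|_\infty\le2\eta.$$
In each task, apply (5) to all grid policies, and apply the last assertion of Lemma C.2 to the comparator's head. Including deficit estimation, the total failure probability is at most $3/10$.

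*Step 3: The interval.* The comparator gives $\hat F\le D_K+4\eta$, so $L\le D_K$. By (5), the heads attaining $\hat F$ have true loss at most $H_k\hat F+3\eta=U$. Thus $D_K\le S_{\mathcal Q}(\hat\phi)\le U$. Finally,
$$U\le H_k(L+4\eta)+3\eta\le H_kL+7H\eta=H_kL+\varepsilon.\qquad∎$$

## D Proofs of the Extensions

Both proofs use Appendix A with $k=1$. In this case the branch of a leaf is the leaf itself, and identifying $u$ requires $\Omega_b(n^2)$ probes.

### D.1 Proof of Theorem 6.1

**Game Construction.** Take $b=9$. Player 1 chooses *pass* or *audit*, and Player 2 chooses $0$ or $1$. The states are the variables and clauses of $\Psi$, a test state for each leaf, anchors $o_0,o_1$, and a sink. Unspecified rewards are zero, and unspecified transition probability goes to the sink.

- At $o_a$, Player 1 receives $1$ for passing, and Player 2 receives $1$ for playing $a$.
- At a variable, Player 1's reward equals Player 2's action.
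- Consider a clause with positive variables $\psi^+$ and negated variables $\psi^-$. Passing pays Player 1 $\gamma|\psi^-|/3$ and moves to each member of $\psi^+$ with probability $1/3$. Auditing pays $\gamma/3$ and moves to each member of $\psi^-$ with probability $1/3$.
- At the test state of a leaf $v$, passing pays Player 1 $\gamma/2$. Auditing moves to the port $z_v$ of $v$ with probability $1/2$, and to a sample from $P_v$ with probability $1/2$.

The benchmark has focal Player 2 and one opponent, who always passes. The game has $O(n)$ states, and each query needs at most one probe.

Let $y(z)$ be the probability that Player 2 plays $1$ at the variable $z$. At a clause and at a leaf test, respectively, the advantage of auditing over passing is
$$
\frac\gamma3\Bigl(1-\sum_{z\in\psi^+}y(z)-\sum_{z\in\psi^-}(1-y(z))\Bigr),\qquad
\frac\gamma2\Bigl(y(z_v)+\mathbb E_{z\sim P_v}y(z)-1\Bigr).\tag{7}
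$$

**A Lossless Abstraction Exists.** Under $\mathbb P_u$, let $y$ be a satisfying assignment extending the pattern of Lemma A.3(1). Let Player 1 always pass. Let Player 2 play $y$ at the variables, $a$ at $o_a$, and $0$ elsewhere.

All the advantages in (7) are nonpositive, so Player 1 is best-responding. Player 2 is rewarded only at the anchors, which no transition enters, so Player 2 is also best-responding. Partitioning the states by Player 2's action gives $J_2=0$.

**A Good Abstraction Reveals the Planted Leaf.** Put $\epsilon=\gamma/10$, and suppose a profile that is abstract for a two-cell partition $\phi$ has Nash gap at most $\epsilon$. At $o_a$, Player 1 passes and Player 2 plays $a$, each with probability at least $1-\epsilon$. The anchors thus occupy different cells. It follows that Player 1 passes everywhere with probability at least $1-\epsilon$. It also follows that $y$ is uniformly within $\epsilon$ of the assignment $\bar y(z)=\mathbf 1\{\phi(z)=\phi(o_1)\}$.

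Suppose $\bar y$ violates a clause, or satisfies $\Psi$ and selects a leaf with a far word. Then one expression in (7) is at least $\gamma/3$ at $\bar y$, using Lemma A.3(2) in the second case. At $y$, that expression is at least $\gamma(1/3-\epsilon)$. Auditing at that state gains at least
$$(1-\epsilon)\,\gamma\,(1/3-\epsilon)\ge0.21\gamma>\epsilon,$$
a contradiction. On $\mathcal F$, the assignment $\bar y$ therefore selects exactly the leaf $u$. Lemma A.2, with $n=\Theta(N)$ and padding, completes the proof. ∎

### D.2 Proof of Theorem 6.2

**Adding a Return Route.** Put $R=\lceil8\alpha\rceil+5$, $b=6R$, $\lambda=1$ and $n=2^h$. Arrange the $n$ leaves at the bottom of an auxiliary binary tree of depth $h$. For each internal vertex of this tree, add a new gate to the circuit of Lemma A.3 that is true exactly when a selected leaf lies below the left child. This takes $O(n)$ gates in total. Designate one variable of $\Psi$ for each such gate as its *routing state*.

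Use the game of Appendix B with two changes to task $0$.

- A routing state moves at no cost to its left child under action $1$, and to its right child otherwise. A leaf is represented by its port.
- Action $1$ at a port of the original root now leads to the top routing state.

Every state still has an action of cost zero, and Lemma B.2 is unchanged. Under a satisfying assignment, following the labels from the top routing state reaches a selected leaf. In the planted solution, a trajectory in task $0$ pays at most once at a root port and once at the port of $u$. Hence $D_K\le2$.

**Decoding.** Assume $H\ge2(2\alpha+2)R(h+2)$. Suppose $S_{\mathcal Q}(\phi)\le2\alpha+1$, and put $\theta=(2\alpha+1)/H<1/2$. Bernoulli's inequality gives
$$\bigl(\gamma(1-\theta)\bigr)^{R(h+2)}\ge\tfrac12,\qquad(1-3/b)^R\ge\tfrac12.$$
By (2), a violated clause would give loss at least $R/2>2\alpha+1$. The decoded assignment therefore satisfies $\Psi$, and its route ends at a selected leaf $v$.

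Suppose $x^v$ is far, and start at the port of $v$ in task $0$. With probability at least $(1-\theta)^{h+2}(1-3/b)$, the process moves to a true root port and returns along the route in $h+2$ steps in total. For each $0\le i<R$, the cost at time $i(h+2)$ thus contributes at least
$$\bigl(\gamma(1-\theta)\bigr)^{i(h+2)+1}(1-3/b)^i\ge\tfrac14$$
to the loss. The total is at least $R/4>2\alpha+1$, a contradiction.

So $v=u$ on $\mathcal F$, and Lemma A.2 shows that an $(\alpha,1)$-learner needs $\Omega_\alpha(n^2)$ queries. Choose the largest $n=2^h$ for which the game has at most $N$ states, and pad it with sinks. Then $n=\Omega_\alpha(N)$ and $h\le\log_2N$, so the assumption on $H$ follows from $H\ge C_\alpha\log N$. ∎
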